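\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\aff}{\mathsf{Aff}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\bmy}{\bm{y}}
\newcommand{\bmc}{\bm{c}}
\newcommand{\bmh}{\bm{h}}
\newcommand{\ReLU}{\ensuremath{\mathtt{ReLU}}}

\title{Multigrade Neural Network Approximation by Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the approximation theorem for multigrade deep learning
due to Zhang, Shen, and Xu. For each continuous function on $[0,1]^d$, that
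theorem provides a multigrade \ReLU{} network of width $5d+1$ whose residuals
never grow in magnitude at any point, tend to zero uniformly, and, while
nonzero, decrease strictly in every $L^p$ norm with $1\le p<\infty$. Our proof
repeats one operation: clip the current approximation between two cones centered
at a point of largest error. The analysis consists of one inequality and the
pigeonhole principle, and it uses no earlier approximation theorem. It also
lowers the width to $2d+3$ and bounds the number of grades needed to halve the
error.
\end{abstract}

\noindent\textbf{Keywords}: Multigrade Deep Learning, Monotone Residuals,
Greedy Clipping, Fixed-Width Networks

\medskip
\noindent\textbf{MSC codes}: 41A46, 65D15, 68T07.

\section{Introduction}\label{sec:intro}

Deep neural networks can approximate every continuous function on a cube, but
most results of this kind build a new network for each tolerance and control
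only its final output. Multigrade deep learning (MGDL), proposed by
Xu~\cite{Xu}, calls for a different guarantee. There a network grows by one
block, or \emph{grade}, at a time. Earlier grades are never changed, and each
new grade adds a correction to their combined output. When every grade is a
single hidden layer with activation $\sigma$, the approximation after $k$ grades
is
\begin{equation}\label{eq:Phi}
  \Phi_k=\sum_{\ell=1}^{k}\calA_\ell^{\out}\circ
  (\sigma\circ\calA_\ell)\circ\cdots\circ(\sigma\circ\calA_1),
\end{equation}
where the maps $\calA_\ell$ and $\calA_\ell^{\out}$ are affine. One would like a
single infinite network of bounded width in which every grade improves the
approximation and the error tends to zero.

Zhang, Shen, and Xu~\cite[Theorem~2.1]{ZSX} proved that such a \ReLU{} network
exists, with width $5d+1$, for every continuous target $f$ on $[0,1]^d$. They
cover the regions where the residual is nearly extremal by small cubes, subtract
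one cutoff function per cube to obtain a contraction, and join infinitely many
of the resulting finite networks.

The purpose of this paper is to prove their theorem more simply. We let the
hidden layers store the current approximation. A grade can then clip that
approximation to an interval known to contain $f(\bmx)$. Clipping cannot
increase the error, and it leaves an error no larger than the length of the
interval. We make the interval short near a point where the error is largest,
and we apply this same rule at every grade.

Section~\ref{sec:refinement} states the result, compares the two proofs, and
credits the earlier ideas on which ours draws. Section~\ref{sec:proof} contains
the complete proof, and Section~\ref{sec:conclusion} offers closing remarks.

\section{Residual refinement}\label{sec:refinement}

The theorem and a corollary appear in Section~\ref{sec:results}.
Section~\ref{sec:compare} explains where the simplification comes from, and
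Section~\ref{sec:related} places it in the literature.

\subsection{Monotone refinement at width \texorpdfstring{$2d+3$}{2d+3}}
\label{sec:results}

Let $\N^+=\{1,2,\ldots\}$, fix $d\in\N^+$, and put $Q=[0,1]^d$. From now on
$\sigma(t)=\max\{t,0\}$ is the \ReLU{} function, applied to vectors
coordinatewise, and $\|\bmx\|_1=\sum_i|x_i|$. As in~\cite{ZSX}, $\aff_{\le w}$
is the set of affine maps between Euclidean spaces of dimension at most $w$, and
$a_k\searrow0$ means that $a_k$ is nonincreasing with limit $0$.

For $f\in C(Q)$ and $\eta>0$, let $n(\eta)$ be the least $n\in\N^+$ such that
\begin{equation}\label{eq:n}
  |f(\bmx)-f(\bmy)|\le \eta/8
  \quad\text{for all }\bmx,\bmy\in Q\text{ with }\|\bmx-\bmy\|_1\le 1/n .
\end{equation}
This integer exists by uniform continuity and is nonincreasing in $\eta$. We set
$N(\eta)\coloneqq(d\,n(\eta))^d$.

\begin{theorem}\label{thm:main}
For every $f\in C(Q)$, one can choose
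$\calA_\ell,\calA_\ell^{\out}\in\aff_{\le 2d+3}$, $\ell\in\N^+$, so that the
residuals $R_k\coloneqq f-\Phi_k$ of the approximations \eqref{eq:Phi} satisfy
$R_1=f$ and the following.
\begin{enumerate}[label=(\roman*)]
\item $|R_k(\bmx)|\searrow0$ at each $\bmx\in Q$, and
      $\|R_k\|_{L^\infty(Q)}\searrow0$.
\item For each $p\in[1,\infty)$, $\|R_k\|_{L^p(Q)}\searrow0$. Moreover, for each
      $k\in\N^+$, either $R_{k+1}\equiv R_k\equiv0$ or
      $\|R_{k+1}\|_{L^p(Q)}<\|R_k\|_{L^p(Q)}$.
\item If $\eta>0$ and $\|R_k\|_{L^\infty(Q)}\le2\eta$, then
      $\|R_{k+N(\eta)}\|_{L^\infty(Q)}\le\eta$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}. Since
$2d+3\le5d+1$ for all $d\ge1$, parts (i) and (ii) contain
\cite[Theorem~2.1]{ZSX} in full. Part (iii) is the route by which we prove
convergence, and it has two further consequences.

\begin{corollary}\label{cor:rate}
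Write $e_k=\|R_k\|_{L^\infty(Q)}$ for the residuals of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item Let $k_1=1$ and $k_{j+1}=k_j+N(e_{k_j}/2)$, with $N(0)\coloneqq1$. Then
      $e_{k_{j+1}}\le e_{k_j}/2$ for all $j\in\N^+$.
\item If $|f(\bmx)-f(\bmy)|\le\lambda\|\bmx-\bmy\|_1^\alpha$ on $Q$, where
      $\lambda>0$ and $0<\alpha\le1$, then $e_k=O(k^{-\alpha/d})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is immediate from (i) and (iii). For (b), assume $e_1>0$ and put
$m_j=1+\sum_{i=1}^jN(2^{-i}e_1)$ for $j\ge0$. Then $e_{m_j}\le2^{-j}e_1$ by
(iii). Since $n(\eta)\le1+(8\lambda/\eta)^{1/\alpha}$, we have
$m_j\le C2^{jd/\alpha}$ with $C$ independent of $j$. For $m_j\le k<m_{j+1}$, it
follows that $e_k\le2^{-j}e_1\le2e_1(C/k)^{\alpha/d}$.
\end{proof}

Part (a) contains \cite[Corollary~2.2]{ZSX}, which gives an explicit subsequence
with contraction factor $1-\varepsilon$ for $0<\varepsilon<1/(1+2^d)$.

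\subsection{Understanding the simplification}\label{sec:compare}

In~\cite{ZSX}, each correction is a cutoff function computed from $\bmx$ alone.
The network does not record how much has already been subtracted at $\bmx$, so
overshooting must be ruled out in advance. This leads to a bound on the overlap
of dilated cubes, a one-sided contraction operator and its symmetrization, and
separate arguments for positive and negative updates. These ingredients take
four lemmas and an auxiliary theorem, after which the networks for successive
contractions still have to be joined \cite[Sections~4 and~5]{ZSX}.

A clipped value cannot overshoot, whatever the sign of the residual and however
many earlier corrections have acted at the same point. We therefore need no
overlap bound, no decomposition by sign, and no contraction operator. There is
also nothing to join, because one formula describes every layer after the first.

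\subsection{Related work}\label{sec:related}

\subsubsection*{Expressive power of narrow networks}

The closest technique is that of Hanin and Sellke~\cite{HS}, who showed that
\ReLU{} networks of width $d+1$ are dense in $C(Q)$. Following
Hanin~\cite{Hanin}, they carry the input and a running value through the layers.
In \cite[Proposition~4 and Lemma~5]{HS}, they clip this value between
$f(\bmc)-\ell$ and $f(\bmc)+\ell$ for an affine function $\ell$, and they use
the estimate \eqref{eq:cone} below. We borrow these devices. Their affine bounds
hold only on a sector, and a geometric argument gradually enlarges the region
where one prescribed tolerance is met. We spend $d$ further neurons to use
cones, which bound $f$ on the whole cube. This makes the error monotone at every
point and leaves us free to center each step where the error is largest.

\subsubsection*{Cones and greedy selection}

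Envelopes of cones go back at least to McShane~\cite{McShane}. Adding one cone
at a time, at a greedily chosen point, is the idea of the optimization method of
Piyavskii~\cite{Piyavskii} and Shubert~\cite{Shubert}.
Vanderbei~\cite{Vanderbei} extended that method to continuous functions through
an inequality of the form \eqref{eq:cone}. Our pigeonhole step is the usual
packing argument for greedily chosen points, as in Gonzalez~\cite{Gonzalez}.

\subsubsection*{Multigrade and layer-wise approximation}

In a later paper~\cite{ZSX2}, Zhang, Shen, and Xu obtain $L^p$ error bounds at
geometrically shrinking scales for the successive readouts of one network. That
network uses sine as well as \ReLU{} neurons, and its errors need not be
monotone. In the setting of a fixed \ReLU{} recurrence, the preprint
\cite[Appendix~B]{Rec} approximates continuous targets monotonically from below
by maxima of $\ell^1$ cones with quantized heights on dyadic grids. Our cones
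are two-sided and their centers are selected by the residual, which gives strict
improvement at every grade. The contribution here is the observation that
clipping and greedy selection together prove all of Theorem~\ref{thm:main}, at
one layer per step. No result from the works above is assumed in the proof.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Section~\ref{sec:prelim} records two elementary inequalities. In
Section~\ref{sec:argument}, we define the functions $\Phi_k$ by a recursion,
show that their residuals decay, and write them in the form \eqref{eq:Phi}.

\subsection{Preliminaries}\label{sec:prelim}

Let $\bmx,\bmc\in Q$ and $\eta>0$. Cut the segment from $\bmc$ to $\bmx$ into
$1+\lfloor n(\eta)\|\bmx-\bmc\|_1\rfloor$ equal pieces. Applying \eqref{eq:n} to
each piece gives
\begin{equation}\label{eq:cone}
  |f(\bmx)-f(\bmc)|\le\frac{\eta}{8}\bigl(1+n(\eta)\|\bmx-\bmc\|_1\bigr).
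\end{equation}

To \emph{clip} a number $t$ to an interval $[a,b]$ is to replace it by the
nearest point of $[a,b]$, which is $t^*=t+\sigma(a-t)-\sigma(t-b)$. If
$y\in[a,b]$, then $t^*$ lies between $t$ and $y$, and hence
\begin{equation}\label{eq:clip}
  |y-t^*|\le\min\{|y-t|,\ b-a\}.
\end{equation}

\subsection{Main argument}\label{sec:argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $f\equiv0$, take all maps to be zero. Assume now that $f\not\equiv0$.

\medskip
\noindent\textbf{Stage I: The recursion.}
Set $\Phi_1=0$. Suppose that $\Phi_k\in C(Q)$ has been defined and that
$R_k=f-\Phi_k$ has norm $e_k\coloneqq\|R_k\|_{L^\infty(Q)}>0$. Choose
$\bmc_k\in Q$ with $|R_k(\bmc_k)|=e_k$, and put
\[
  r_k(\bmx)\coloneqq\frac{e_k}{8}\bigl(1+n(e_k)\|\bmx-\bmc_k\|_1\bigr).
\]
By \eqref{eq:cone}, the interval
$[f(\bmc_k)-r_k(\bmx),\,f(\bmc_k)+r_k(\bmx)]$ contains $f(\bmx)$. Define
$\Phi_{k+1}\in C(Q)$ by clipping $\Phi_k(\bmx)$ to this interval:
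\begin{equation}\label{eq:rec}
  \Phi_{k+1}\coloneqq\Phi_k
  +\underbrace{\sigma\bigl(f(\bmc_k)-r_k-\Phi_k\bigr)}_{\eqqcolon\,u_{k+1}}
  -\underbrace{\sigma\bigl(\Phi_k-f(\bmc_k)-r_k\bigr)}_{\eqqcolon\,v_{k+1}} .
\end{equation}
Then \eqref{eq:clip} gives
\begin{equation}\label{eq:key}
  |R_{k+1}(\bmx)|\le\min\bigl\{|R_k(\bmx)|,\ 2r_k(\bmx)\bigr\}
  \quad\text{for all }\bmx\in Q .
\end{equation}
At $\bmx=\bmc_k$, the interval has center $f(\bmc_k)$ and radius $e_k/8$, and
$\Phi_k(\bmc_k)$ lies outside it. Thus $|R_{k+1}(\bmc_k)|=e_k/8$. In particular
$e_{k+1}>0$, and the recursion continues.

\medskip
\noindent\textbf{Stage II: Residual decay.}
We first prove (iii). Write $N=N(\eta)$, and suppose that $e_k\le2\eta$ but
$e_{k+N}>\eta$. By \eqref{eq:key}, $\eta<e_i\le2\eta$ for $k\le i\le k+N$.
Divide $Q$ into $N$ cubes of side $1/(d\,n(\eta))$. Among the $N+1$ points
$\bmc_k,\ldots,\bmc_{k+N}$, two lie in the same cube, say $\bmc_i$ and $\bmc_j$
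with $i<j$. Then $\|\bmc_j-\bmc_i\|_1\le1/n(\eta)\le1/n(e_i)$, so \eqref{eq:key}
yields
\[
  e_j=|R_j(\bmc_j)|\le|R_{i+1}(\bmc_j)|\le2r_i(\bmc_j)\le e_i/2\le\eta .
\]
This contradiction proves (iii). Repeated use of (iii), together with
\eqref{eq:key}, gives $e_k\searrow0$ and hence (i).

For $p\in[1,\infty)$, the function $|R_k|^p-|R_{k+1}|^p$ is continuous and
nonnegative on $Q$, and it is positive at $\bmc_k$. Its integral over $Q$ is
therefore positive. Since also $\|R_k\|_{L^p(Q)}\le e_k\to0$, we obtain (ii).

\medskip
\noindent\textbf{Stage III: Network realization.}
Set $\Phi_0=u_1=v_1=0$, so that $\Phi_k=\Phi_{k-1}+u_k-v_k$ for all $k\ge1$. Let
$B=2e_1$. Then $B+\Phi_k\ge0$, because $|\Phi_k|\le|f|+|R_k|\le B$. We arrange
for the $k$th hidden layer to compute
\[
  H_k(\bmx)\coloneqq\bigl(\bmx,\ \sigma(\bmx-\bmc_k),\ B+\Phi_{k-1}(\bmx),\
  u_k(\bmx),\ v_k(\bmx)\bigr)\in\R^{2d+3},\qquad\bmx\in Q .
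\]
For $\bmh=(\bmx,\bmy,z,u,v)\in\R^d\times\R^d\times\R^3$, consider the affine
functions
\[
  P(\bmh)\coloneqq z-B+u-v,\qquad
  \rho_k(\bmh)\coloneqq\frac{e_k}{8}
  \Bigl(1+n(e_k)\sum_{i=1}^d(2y_i-x_i+c_{k,i})\Bigr).
\]
We have $P\circ H_k=\Phi_k$, and the identity $|t|=2\sigma(t)-t$ gives
$\rho_k\circ H_k=r_k$. For $k\ge1$, define
\[
  \calA_1(\bmx)\coloneqq
  \begin{bmatrix}\bmx\\ \bmx-\bmc_1\\ B\\ 0\\ 0\end{bmatrix},\quad
  \calA_{k+1}(\bmh)\coloneqq
  \begin{bmatrix}\bmx\\ \bmx-\bmc_{k+1}\\ B+P(\bmh)\\
    f(\bmc_k)-\rho_k(\bmh)-P(\bmh)\\
    P(\bmh)-f(\bmc_k)-\rho_k(\bmh)\end{bmatrix},\quad
  \calA_k^{\out}(\bmh)\coloneqq u-v .
\]
All these maps belong to $\aff_{\le2d+3}$. Since $\sigma$ fixes $\bmx\in Q$ and
$B+\Phi_k(\bmx)$, the definitions in \eqref{eq:rec} show that
$H_1=\sigma\circ\calA_1$ and $H_{k+1}=\sigma\circ\calA_{k+1}\circ H_k$ on $Q$.
The right-hand side of \eqref{eq:Phi} therefore equals
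\[
  \sum_{\ell=1}^k\calA_\ell^{\out}\circ H_\ell
  =\sum_{\ell=1}^k(u_\ell-v_\ell)=\Phi_k\quad\text{on }Q .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The multigrade approximation theorem of~\cite{ZSX} follows from the single
recursion \eqref{eq:rec}. The first bound in \eqref{eq:key} gives pointwise
monotonicity. The second, applied at and near a point of largest error, gives
strict decay and uniform convergence. The recursion fits in width $2d+3$, with
the same output map at every grade.

We have favored a short argument and make no claim that the width or the rate is
optimal. Like the original construction, ours uses full knowledge of $f$, so it
does not address the convergence of gradient-based training. A natural next step
is to study the clipping rule when the centers $\bmc_k$ and the integers
$n(e_k)$ must be estimated from samples.

\end{document}
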